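# The Price of Rewriting Ontology-Mediated Property Graph Queries into Navigational GQL

Claude

*Autonomous unpublished manuscript*

## Abstract

Query rewriting lets a graph database answer ontology-mediated queries without knowing the ontology, and GQL has recently been proposed as its target. The known rewritings for DL-Lite start from variants of regular path queries and produce automata. GQL offers more than regular path queries, but it has no automata. This leaves open whether GQL queries can be rewritten into GQL, and at what cost.

We answer both questions for *navigational GQL*, that is, first-order logic with transitive closure over nodes. It models patterns, joins, negation and correlated subqueries under walk semantics, and has no path variables, other path modes or aggregation. Every negation-free query has a negation-free rewriting under every DL-Lite ontology with data tests on the left of its axioms. Yet for one fixed ontology with two axioms, some such queries of size $O(n)$ with a single star need $2^n$ nested stars in every rewriting. Some with $O(h)$ nested stars need a tower of $h$ exponentials. These bounds are unconditional, hold for rewritings with negation, and match our construction up to constant factors in the exponent and in the height of the tower. They follow from a star height theorem for finite graphs: for the automata that we call rigid, the number of nested transitive closures needed to define the path query is exactly the cycle rank.

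## 1 Introduction

Ontology-based data access lets users query a database as if it also contained everything that follows from an ontology. The usual method is *query rewriting*: the ontology is compiled into the query, and the result is handed to an ordinary database system. For relational data and DL-Lite, every union of conjunctive queries has a rewriting of at most exponential size [6]. An exponential blow-up is unavoidable for rewritings without negation, while the known superpolynomial bounds for rewritings with negation rest on complexity assumptions [16].

Löhnert, Augsten, Okulmus and Ortiz [21] have carried this approach over to property graphs and GQL. Their algorithm takes conjunctive nested two-way regular path queries (CN2RPQs) that join only on answer variables. It produces *pure* rewritings, which run on the unmodified data. They ask how to go beyond this fragment in practice and how to obtain optimal rewritings.

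Two difficulties are specific to GQL. First, its users can write much more than CN2RPQs. A repeated pattern may contain joins, comparisons of property values, and subqueries that refer to outer variables. Second, a repeated pattern passes just one node from each iteration to the next, and no state. An ontology removes this limit. Its existential axioms place anonymous nodes below the individuals, and a query can use them as memory. A pure rewriting must do without this memory.

One can simulate the memory by nesting stars, but one may hope that joins, negation and subqueries do better. On words they do: a single transitive closure defines every regular language [28]. We show that on graphs they do not help at all for the queries in question.

We work with *navigational GQL*, defined in Section 2, and call the nesting depth of stars in a query its *depth*. Our results are the following.

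1. **Rewritings always exist** (Theorem 1). Every positive query has a computable positive rewriting under every ontology in the language $\textit{DL-Lite}_{PG}$ of [21]. Joins and value comparisons are unrestricted. For a fixed ontology, the depth of the rewriting is at most exponential for queries of depth one, and at most a tower of height $O(d)$ for queries of depth $d$.

2. **A star height theorem for finite graphs** (Theorem 2). The least depth of a query that defines the regular path query of a trim rigid automaton equals the cycle rank of the automaton. This holds with arbitrary negation, quantifiers and parameters, inside and outside the stars.

3. **Both upper bounds are attained** (Theorem 3), for one ontology with two axioms and even if the rewriting may use negation. So the price of pure rewriting into navigational GQL is non-elementary. Two-way regular path queries (2RPQs) with one star already need unbounded depth.

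Section 2 fixes the setting. Section 3 gives the rewriting, Section 4 proves the star height theorem, and Section 5 derives the lower bounds. Section 6 concludes.

*Related Work.* Navigational queries under lightweight ontologies were studied by Bienvenu et al. [2, 3]. Their summaries of excursions into the anonymous part underlie [21] and our Section 3. Löhnert et al. [22] show that rewritings can require nested tests. Such tests are unary, and they have no effect on our lower bounds. Recent work identifies richer ontology languages whose atomic queries are rewritable into GQL [1, 7]. We keep DL-Lite and enlarge the query language instead.

Gheerbrant et al. [15] define Core GQL and prove limits on its expressive power; see also [12] for path patterns. David et al. [8] point out that GQL allows only star height one within a pattern. We are more generous and allow any nesting, directly or through subqueries.

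Cycle rank and its link to star height are due to Eggan [10]. The hard words in our proof follow the classical lower bounds for regular expressions [9, 11, 25]. Those arguments do not survive negation. Indeed, a recent preprint [27] reports that with complementation of word languages, star height three always suffices. Hierarchies for transitive closure logic on finite structures are known [17, 18], but we are not aware of one that determines the nesting needed for regular path queries. Our graphs use Margulis' construction of large girth [24] and the expansion theorem of Bourgain and Gamburd [4]. The nested counters of Section 5 go back to Stockmeyer [31] and Frick and Grohe [13]. Nested recursion with parameters is known to make query containment non-elementary [5], but hardness results of this kind do not bound the depth of a rewriting.

## 2 Ontology-Mediated Querying with Navigational GQL

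**Data model.** As in [21], a *property graph* (PG) $\mathcal A$ has a non-empty set $V$ of nodes and a set of edges $r(a,b)$, where $r$ is a role name. Nodes carry concept names. Nodes and edges may have values for property keys, taken from a concrete domain with binary predicates. An *ABox* is a finite PG, and its nodes are *individuals*. For a finite set $\Sigma$ of role names, a *$\Sigma$-graph* is a PG with edges over $\Sigma$ and with no concept names or values.

**Ontology language.** A *role* is a role name or its inverse. A $\textit{DL-Lite}_{PG}$ TBox $\mathcal T$ is a finite set of inclusions
$$B\sqsubseteq C,\qquad B\sqsubseteq\neg C,\qquad F\sqsubseteq r,\qquad F\sqsubseteq\neg r .$$
Here $r$ is a role, and $C$ is $\top$, a concept name or $\exists r.\top$. The concept $B$ has the same form as $C$, and $F$ is a role, except that either may also be a non-empty finite set of data tests $p\odot v?$. A *model* of $(\mathcal T,\mathcal A)$ is a possibly infinite PG that contains $\mathcal A$ and satisfies the inclusions.

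**Query language.** A *data atom* has the form $t\odot t'$, where each term is a value, $x.p$ or $(x,y).p$. It holds if the two terms have values related by $\odot$. The values of $(x,y).p$ are those of the key $p$ on the edges from $x$ to $y$.

**Definition 1 (Navigational GQL).** *Queries* are built from truth constants, data atoms and the atoms $A(x)$, $r(x,y)$, $x=y$, using $\wedge$, $\vee$, $\neg$, $\exists$ and the *star*
$$[u,v.\ \sigma(u,v,\vec z)]^*(x,y).$$
The star holds if there are nodes $x=u_0,\dots,u_m=y$, with $m\ge0$, such that $\sigma(u_i,u_{i+1},\vec z)$ holds for all $i<m$. We call this sequence a *$\sigma$-walk* and $\vec z$ the *parameters*. A query is *positive* if it does not use $\neg$. Its *depth* is the nesting depth of its stars.

**Example 1.** The positive query
$$[u,v.\ \mathit{pays}(u,v)\wedge\exists y'(\mathit{auditor}(u,y')\wedge\mathit{auditor}(v,y'))\wedge v.\mathrm{city}=z.\mathrm{city}]^*(x,y)$$
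follows payments into the city of $z$ between companies that share an auditor. It has a join, a comparison and a parameter under the star.

Navigational GQL is first-order logic with monadic transitive closure. Its positive part contains CN2RPQs and regular queries [29]. Our lower bounds use only $\Sigma$-graphs. On these, every Core GQL query [15] that returns nodes translates into a query whose depth is the nesting depth of its unbounded repetitions. Parameters and negation under a star additionally model correlated `EXISTS` and `NOT EXISTS` subqueries. We do not model path variables, the trail, simple and shortest modes, aggregation, or an order on identifiers.

**Definition 2 (Rewriting).** A tuple of individuals is a *certain answer* to a positive query $q$ over $(\mathcal T,\mathcal A)$ if it satisfies $q$ in every model. A query $q'$ is a *rewriting* of $q$ under $\mathcal T$ if, on every ABox $\mathcal A$ consistent with $\mathcal T$, the answers to $q'$ are the certain answers to $q$.

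We write $\mathrm{tow}(0,n)=n$ and $\mathrm{tow}(h+1,n)=2^{\mathrm{tow}(h,n)}$. The size of a query is its number of symbols.

## 3 Rewriting Positive Queries

Fix a TBox $\mathcal T$. Positive queries are preserved by homomorphisms, so their certain answers can be read off a canonical model. We use its standard description; see [3, 6], and [21] for data tests.

There is a regular set $W$ of words over the roles of $\mathcal T$ such that the elements of the canonical model are pairs $(a,w)\in V\times W$. We call $a$ the *root* and $w$ the *word* of the element, and identify $a$ with $(a,\varepsilon)$. The following holds, with all queries and sets computable from $\mathcal T$.

- For $w\neq\varepsilon$, the pair $(a,w)$ is an element iff $a$ satisfies a positive query of depth 0 that depends only on the first letter of $w$.
- The concepts and edges on individuals are defined in $\mathcal A$ by positive queries of depth 0.
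- The concepts of any other element depend only on the last letter of its word. All other edges join some $(a,w)$ and $(a,wr)$, and their labels and directions depend only on $r$.
- The only property values are those of $\mathcal A$.

We translate a query by separating what it says about roots from what it says about words.

**Definition 3 (Box).** A *local constraint* on a set $Y$ of variables says that they all have the same root and that their words form a tuple in a given set $X\subseteq W^Y$. A *box* is a conjunction of finitely many local constraints and one positive query, which is evaluated in $\mathcal A$ on the roots.

Two local constraints that share a variable can be merged. So we may assume that their variable sets partition the variables into *blocks*.

**Example 2.** Under $\{\mathsf{Company}\sqsubseteq\exists\mathit{auditor}.\top\}$, the atom $\mathit{auditor}(x,y)$ is the union of two boxes. In the first, both words are empty and the roots satisfy $\mathit{auditor}(x,y)$. In the second, $x$ and $y$ have a common root in $\mathsf{Company}$, and their words are $\varepsilon$ and $\mathit{auditor}$.

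**Lemma 1.** On canonical models of $\mathcal T$, every positive query is equivalent to a finite union of boxes that does not depend on the ABox.

*Proof.* The description above interprets the atoms on all of $V\times W$. Each atom is a finite union of boxes, and so is the predicate "is an element of the canonical model". We relativise all quantifiers and all steps of stars to this predicate, and then argue on $V\times W$ by induction.

Disjunction is immediate, and a conjunction of boxes is a box. For $\exists y$, treat each box separately. If $y$ shares its block with a variable $y'$, add $y=y'$ to the query. Then quantify $y$ in the query and project it out of the local constraint.

Now consider $[u,v.\ \sigma]^*(x,y)$. We may assume that $x$, $y$ and the parameters are distinct variables, and we omit the parameters from the notation. Call a box of $\sigma$ *tight* if $u$ and $v$ are in the same block, and *loose* otherwise.

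Let $\lambda(x,y)$ say that there is a walk from $x$ to $y$ that uses only tight boxes. We claim that $\lambda$ is a finite union of boxes. The empty walk gives the box $x=y$. A walk that uses exactly the boxes in a non-empty set $S$ stays below one root. It exists iff three conditions hold:

- the queries of all boxes in $S$ hold with this root for both $u$ and $v$;
- the local constraints of these boxes that do not mention $u,v$ hold;
- $x$, $y$ and all parameters that share a block with $u$ in some box of $S$ have the same root, and their words admit a suitable sequence of intermediate words.

The last condition is one local constraint, so each $S$ contributes a box.

Write a loose box $b$ as $\psi_b(u,v)\wedge\mathit{out}_b(u)\wedge\mathit{in}_b(v)$. Here $\psi_b$ is its query, $\mathit{out}_b$ is the local constraint containing $u$, and $\mathit{in}_b$ collects the other local constraints. For loose boxes $b,b'$ let
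$$\begin{aligned}
\mathit{first}_b(x)&=\exists u\,(\lambda(x,u)\wedge\mathit{out}_b(u)),\\
\mathit{last}_b(y)&=\exists v\,(\mathit{in}_b(v)\wedge\lambda(v,y)),\\
\mathit{mid}_{b,b'}(a)&=\exists v\,\exists u\,(\mathrm{root}(v)=a\wedge\mathit{in}_b(v)\wedge\lambda(v,u)\wedge\mathit{out}_{b'}(u)).
\end{aligned}$$
These are finite unions of boxes by the previous cases. We put the equation $\mathrm{root}(v)=a$ into the query part. Then each box $m$ of $\mathit{mid}_{b,b'}$ consists of a query $\chi_m(a)$ and local constraints $\ell_m$ on the parameters alone.

A walk whose loose steps use $b_1,\dots,b_j$, in this order, exists iff $\mathit{first}_{b_1}(x)$ and $\mathit{last}_{b_j}(y)$ hold and there are individuals $a_0=\mathrm{root}(x),\dots,a_j=\mathrm{root}(y)$ satisfying all $\psi_{b_i}(a_{i-1},a_i)$ and all $\mathit{mid}_{b_i,b_{i+1}}(a_i)$.

For each set $\Gamma$ of boxes of the relations $\mathit{mid}_{b,b'}$, form an automaton whose states are the loose boxes. Each $m\in\Gamma$ that belongs to $\mathit{mid}_{b,b'}$ gives a transition from $b$ to $b'$, labelled with the query $\chi_m(a)\wedge\psi_{b'}(a,a')$. Kleene's construction turns the paths from $b$ to $b'$ into a positive query $K^\Gamma_{b,b'}(a,a')$. The star is equivalent to
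$$\lambda(x,y)\ \vee\bigvee_{b,b',\Gamma}\Big(\mathit{first}_b(x)\wedge\mathit{last}_{b'}(y)\wedge\bigwedge_{m\in\Gamma}\ell_m\wedge\exists a\,\big(\psi_b(x,a)\wedge K^\Gamma_{b,b'}(a,y)\big)\Big),$$
where the last conjunct is evaluated on roots. Indeed, every disjunct yields a walk, and for a given walk we take as $\Gamma$ the boxes that it uses. This is a finite union of boxes. ∎

**Theorem 1.** For every $\textit{DL-Lite}_{PG}$ TBox $\mathcal T$ and every positive query $q$, one can compute a positive rewriting. For fixed $\mathcal T$, its depth is $2^{O(|q|)}$ if $q$ has depth 1, and at most $\mathrm{tow}(O(d),|q|)$ if $q$ has depth $d\geq 1$.

*Proof.* Apply Lemma 1 and keep the boxes whose local constraints allow all words to be empty. Replace these constraints by the equalities between roots that they require. The union of the resulting queries is a rewriting. Every set of word tuples in the construction is definable in weak monadic second-order logic over the tree of role words. This logic is decidable [32], so the construction is effective.

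A subquery of depth 0 has $2^{O(|q|)}$ boxes. Conjunction multiplies the numbers of boxes, and disjunction adds them. If $\sigma$ has $n$ boxes, then its star has $2^{2^{O(n)}}$ boxes, and Kleene's construction adds at most $n$ to the depth. Both bounds follow. ∎

A step of an actual GQL pattern joins two nodes in the same connected component. If all steps in $q$ have this property, we can add to each $\psi_b$ the condition that its two roots are connected, at the cost of one more level. The steps of the rewriting then have the property too.

## 4 The Depth of Regular Path Queries

Only Kleene's construction increases the depth in Theorem 1. We now show that, for a suitable class of automata, no feature of navigational GQL can replace it.

Let $\alpha$ be a nondeterministic automaton over $\Sigma$ without $\varepsilon$-transitions, with states $Q$ and transitions $\delta$. Its *path query* returns the pairs joined by a directed walk whose label $\alpha$ accepts. The automaton is *trim* if every state lies on an accepting path.

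The *cycle rank* $\mathrm{cr}(G)$ of a digraph is 0 if $G$ is acyclic. It is $1+\min_s\mathrm{cr}(G-s)$ if $G$ is strongly connected and has an edge. Otherwise it is the maximum over the strongly connected components. We apply it to the transition graph of $\alpha$ and to sets of states.

**Definition 4 (Rigid automaton).** The automaton $\alpha$ is *rigid* if, whenever a word labels a path between two distinct states, some power of that word labels no path at all.

**Example 3.** Take the states $\{0,\dots,m-1\}^j$, with one letter to increment and one to decrement each coordinate, and no transitions leaving this range. This *counter automaton* is rigid, since a word between distinct states has a non-zero total effect. An automaton in which every transition has its own letter is rigid too.

**Theorem 2.** Let $\alpha$ be trim and rigid. The least depth of a query that is equivalent to the path query of $\alpha$ on all finite $\Sigma$-graphs is $\mathrm{cr}(\alpha)$. The lower bound persists if all subqueries with at most one free variable are counted as having depth 0.

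The upper bound is Eggan's theorem [10]: $\alpha$ has a regular expression of star height at most $\mathrm{cr}(\alpha)$.

For the lower bound we build finite graphs that are locally forests but expand globally. In them, a star that can go on for ever links nodes whether or not a run of $\alpha$ joins them. Informally, to avoid this a star has to follow a run and always pause in the same state. Each level of nesting therefore takes care of only one state.

From now on $\alpha$ is trim and rigid. We add to $\Sigma$ one letter that has no transitions and does not occur in the query under consideration. Edges with this letter affect neither that query nor the path query.

### 4.1 Evaluating Queries in a Forest

Let $N\ge1$. A *colour* is a map $c\colon Q\to\{1,\dots,N\}$, and its values are *layers*. The $\Sigma$-graph $H_N$ has the colours as nodes. It has an $r$-edge from $c$ to $c'$ iff
$$c(s)<c'(s')\quad\text{for all }(s,r,s')\in\delta .$$
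The added letter joins every pair of colours. A *coloured graph* is a $\Sigma$-graph with a homomorphism to $H_N$, which first-order formulas may read through unary predicates. Layers increase along runs, so:

**(P1)** In a coloured graph, a directed walk whose label also labels a path of $\alpha$ has fewer than $N$ edges.

Paths in coloured graphs, and distances, ignore the direction of edges unless we say *directed*. The *shape* of a path is its sequence of colours, letters and directions.

Consider the following first-order axioms for coloured graphs. The underlying undirected multigraph has no cycles. For every $r$-edge from $c$ to $c'$ in $H_N$, each node of colour $c$ has infinitely many $r$-successors of colour $c'$, and each node of colour $c'$ has infinitely many $r$-predecessors of colour $c$.

A countable model is a disjoint union of copies of one tree. Let $U_N$ be the model with infinitely many copies. By compactness, every countable model has an elementary extension isomorphic to $U_N$, so the axioms are complete. Deleting finitely many edges from $U_N$ leaves an isomorphic copy of $U_N$.

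The *hull* of a tuple in $U_N$ is the union of all paths between its entries, with the entries marked. Tuples with isomorphic hulls are related by an automorphism. Hence any relation invariant under automorphisms depends only on hulls. We refer to this as *invariance*.

A set of nodes is *unbounded* if it cannot be covered by finitely many balls of finite radius.

**Definition 5 (Limit semantics).** Let $\sigma(u,v,\vec z)$ be a relation on $U_N$ and fix $\vec z$. Write $\sigma^*$ for its reflexive transitive closure.

- A node $u$ *escapes to* the colour $c$ if the nodes $v$ of colour $c$ with $\sigma^*(u,v)$ form an unbounded set.
- A node $v$ is *entered from* $c$ if the nodes $u$ of colour $c$ with $\sigma^*(u,v)$ form an unbounded set.
- There is a *jump* from $u$ to $v$ if $u$ escapes to some colour from which $v$ is entered.

Let $\sigma^\infty$ be the reflexive transitive closure of $\sigma$ together with the jumps. On $U_N$ we evaluate queries as usual, except that the star of $\sigma$ denotes $\sigma^\infty$.

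This semantics describes the ordinary one on certain finite graphs. Given $D$, assign $D$ matrices in $\mathrm{SL}_2(\mathbb Z)$ to each edge of $H_N$, so that all these matrices together freely generate a free group. For a prime $p$, the coloured graph $M_{D,p}$ has the nodes $(c,\gamma)$, where $c$ is a colour and $\gamma\in\mathrm{SL}_2(\mathbb F_p)$. Each matrix $g$ of an $r$-edge from $c$ to $c'$ gives $r$-edges from $(c,\gamma)$ to $(c',\gamma g)$ for all $\gamma$.

For fixed $D$, the degree is bounded and the girth tends to infinity with $p$. Indeed, a cycle spells a non-empty reduced word in the matrices, and each such word is the identity modulo only finitely many primes.

A property holds *eventually* if, for all large $D$, it holds in $M_{D,p}$ for all large $p$. Every axiom holds eventually. By completeness, so does every first-order sentence true in $U_N$.

We need two known results.

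- *Locality* [14]. For each first-order formula there is a radius such that tuples of a structure with isomorphic neighbourhoods of this radius agree on the formula.
- *Expansion* [4, Theorem 1]. Let $h_1,\dots,h_m\in\mathrm{SL}_2(\mathbb Z)$ generate a non-abelian free group. There is $\kappa>0$ such that, for all large primes $p$, every set $X$ containing at most half of $\mathrm{SL}_2(\mathbb F_p)$ has at least $\kappa|X|$ boundary edges in the Cayley graph with generators $h_i^{\pm1}$.

**Lemma 2.** For every $N$ and every query $\varphi$ there is a first-order formula that is equivalent to $\varphi$ on $U_N$ under the limit semantics, and eventually on $M_{D,p}$ under the ordinary semantics.

*Proof.* We use induction on $\varphi$. Only the star needs an argument, and we may assume that $\sigma(u,v,\vec z)$ is first-order.

By locality there is $\rho$ with the following property. Call a node *remote* if its distance from every parameter exceeds $\rho$. For fixed $\vec z$ and remote $u,v$, the truth of $\sigma(u,v)$ depends only on the shape of the path between them if their distance is at most $\rho$, and only on their colours otherwise. This is a first-order sentence true in $U_N$, so it also holds eventually.

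For given $\vec z$, draw an arc from $c$ to $c'$ if $\sigma$ relates two distinct remote nodes of these colours. A colour is *cyclic* if it lies on a cycle of arcs. A *shortcut* is a pair of remote nodes of the same cyclic colour. Shortcuts are first-order definable.

Each arc is witnessed by a shape of length between 1 and $\rho+1$; for distant pairs, use the added letter. Concatenating these shapes gives, for each cyclic colour $c$, a *cycle shape* from $c$ to $c$. Its length is positive and at most $\ell=N^{|Q|}(\rho+1)$. Any path of this shape through remote nodes joins $\sigma^*$-related nodes.

*Step 1: eventually, every shortcut $(u,v)$ of $M_{D,p}$ belongs to $\sigma^*$.* Let $c$ be the colour of $u$ and $v$, let $m=|\vec z|+2$, and fix $D\ge m\ell$. Lift the cycle shape in $m$ ways, never using a matrix twice. The resulting products $h_1,\dots,h_m$ freely generate a free group. For fixed $D$ there are only finitely many choices of these products, so the constants below are uniform.

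Let $X=\{\gamma\mid\sigma^*(u,(c,\gamma))\}$. If $\gamma\in X$ and $(c,\gamma)$ has distance more than $\rho+\ell$ from the parameters, then $\gamma h_i\in X$ for all $i$. So the number of $h_i$-edges leaving $X$ is bounded independently of $p$. Equally many enter $X$, because multiplication by $h_i$ is a permutation. By expansion, either $|X|$ is bounded independently of $p$, or $X$ contains more than half of the group.

We exclude the first case. Suppose the girth exceeds $4R$. Each parameter within distance $R$ of $u$ has a unique path of length at most $R$ to $u$. The $m$ lifts leave $u$ by distinct edges, so some lift starts with an edge on none of these paths. Following it repeatedly for $R-\rho$ edges visits distinct remote nodes. Thus $|X|\ge(R-\rho)/\ell$, and we can let $R$ grow with $p$.

So $X$ contains more than half of the group. By symmetry, so does $\{\gamma\mid\sigma^*((c,\gamma),v)\}$. The two sets meet, and hence $\sigma^*(u,v)$.

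*Step 2: in $U_N$, the reflexive transitive closure $\tau$ of $\sigma$ and the shortcuts is reached in boundedly many steps.* Take a shortest sequence of such steps from $x$ to $y$. Suppose a colour occurs twice in a stretch of consecutive remote nodes. Then it is cyclic, so the two occurrences form a shortcut and must be adjacent. Hence such stretches have bounded length.

No two nodes of the sequence are related by an automorphism fixing $y$ and $\vec z$, since they would need equally many steps to reach $y$. The orbit of a non-remote node is determined by its nearest node in the hull of $(y,\vec z)$ and the shape of the path to that node. That path has length at most $\rho$, and the nearest node is within distance $\rho$ of a parameter. The hull has boundedly many such nodes. So the number of non-remote nodes in the sequence is bounded too.

Thus $\tau$ is defined by a bounded iteration, which is first-order. This formula is transitive in $U_N$, and hence eventually. Together with Step 1, this shows that it eventually defines $\sigma^*$ on $M_{D,p}$.

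*Step 3: $\tau=\sigma^\infty$ in $U_N$.* From a remote node of cyclic colour $c$, we can follow the cycle shape for ever, forwards or backwards, moving away from the parameters. So every shortcut is a jump.

Conversely, let $u$ escape to $c$ and let $v$ be entered from $c$. Take a node $f$ of colour $c$ in a tree that contains none of $u,v,\vec z$. Since $\tau$ contains $\sigma^*$ and is first-order, locality gives $\tau(u,f)$ and $\tau(f,v)$. So every jump belongs to $\tau$. ∎

Lemma 2 and locality give the following for every query $\sigma$.

**(P2)** If the nodes $v$ of colour $c$ with $\sigma^\infty(u,v,\vec z)$ form an unbounded set, then they include all nodes of colour $c$ in trees that contain none of $u,\vec z$. The same holds with the roles of $u$ and $v$ exchanged.

### 4.2 Forgetting the Layers

The formulas of Lemma 2 depend on $N$ and see all colours. We show next that a fixed query recognises only the layers near $1$ and near $N$.

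Let $N>2k$. The *$k$-trace* of a layer $i$ is the pair $(\min(i,k+1),\ \min(N+1-i,k+1))$. The $k$-trace of a colour consists of the $k$-traces of its layers. A layer is *$k$-central* if it lies in $[k+1,N-k]$. A colour or path is $k$-central if all its layers are.

The *$k$-type* of a finite coloured forest with marked nodes is its monadic second-order (MSO) theory of quantifier rank $k$, after colours are replaced by $k$-traces. The $k$-type of a tuple is that of its hull. For a fixed number of marks, the $k$-types range over a finite set that does not depend on $N$.

**Definition 6 (Regular relation).** A family of relations, one on each $U_N$, is *regular* if there is $k$ such that, for every $N>2k$, membership in the relation on $U_N$ depends only on the $k$-type of the tuple.

We use the composition theorem for MSO [23, 30] in two forms.

- The $k$-type of a disjoint union of two forests, or of two forests glued at a marked node, is determined by their $k$-types.
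- For each $k$ there is $m$ with the following property. If a rooted tree is glued to every node of a forest, then the $k$-type of the result is determined by the rank-$m$ MSO theory of the forest with each node labelled by the $k$-type of its tree.

We also need to know when traces can be turned back into colours. A *$k$-sketch* is a finite tree with directed, lettered edges, with $k$-traces on its nodes, and with one or two marked nodes called *pins*. Two pins must not be joined by a directed path whose label also labels a path of $\alpha$. A *colouring* of a sketch is a homomorphism to $H_N$ with the prescribed traces.

A *port* is a pair $(u,s)$ of a node and a state. There is an *arc* from $(u,s)$ to $(v,s')$ whenever $r(u,v)$ is an edge and $(s,r,s')\in\delta$. So a colouring assigns to the ports layers that increase along the arcs. A *chain* is a directed path of ports whose layers are prescribed to be $k$-central.

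**Lemma 3.** Let $N>2k$, and give the pins of a $k$-sketch colours with the prescribed traces. These extend to a colouring iff:

1. every arc with a non-central end increases the layer, a condition that depends only on the sketch;
2. every chain has at most $N-2k$ ports; and
3. if a central port of a pin has layer $i$, then chains ending there have at most $i-k$ ports, and chains starting there have at most $N+1-i-k$ ports.

*Proof.* The conditions are clearly necessary. The graph of ports is acyclic, and no directed path joins two ports of pins. Go through the central ports in topological order, and give each one that does not belong to a pin the least possible layer. By 2 and 3, no such layer exceeds $N-k$. By 3, the predecessors of a central port of a pin get smaller layers than that port. ∎

Fix the traces of the pins, and consider the vector consisting of $N$ and the numbers $i$ and $N+1-i$ for all layers $i$ of the pins. By Lemma 3, each sketch is colourable exactly on an upward closed set of such vectors. Arbitrary unions and intersections of upward closed sets are upward closed, and by Dickson's lemma each has finitely many minimal elements. This gives:

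**(P3)** Take any condition built, by possibly infinite conjunctions and disjunctions, from conditions of the form "the colours of the pins extend to this $k$-sketch". There is $k'$ such that, for each $N>2k'$, the condition depends only on the $k'$-traces of the colours of the pins.

**Lemma 4.** Under the limit semantics, every query defines a regular family. For every query $\sigma(u,v,\vec z)$, the family $\sigma^*$ is regular too.

*Proof.* Call a subforest of $U_N$ *convex* if it contains every path of $U_N$ between two of its nodes. We first prove an extension property.

*For each $k$ there is $k'$ such that the following holds for $N>2k'$. If $\vec a$ and $\vec b$ have the same $k'$-type and $F$ is a finite convex forest containing $\vec a$, then some finite convex $F'$ containing $\vec b$ is such that $(F,\vec a)$ and $(F',\vec b)$ have the same $k$-type.*

The forest $F$ consists of the hull of $\vec a$, a rooted tree glued to each of its nodes, and some further components. Label each node of the hull with the $k$-type of its tree. By (P3) with one pin, there is $k''$ such that the $k''$-trace of a colour determines which $k$-types of trees can be glued to a node of this colour.

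Consider the statement that the hull has a labelling, allowed by these traces, with a given rank-$m$ theory. It is an MSO sentence whose rank is bounded independently of $N$. For large enough $k'$ it transfers to the hull of $\vec b$. Glue trees of the indicated types to that hull, and copy the further components into unused trees of $U_N$. By composition, the result is the required $F'$.

Now we use induction on the query. Atoms are regular. So are Boolean combinations of regular families, because the hull of a subtuple is MSO-definable in the hull of the tuple.

Suppose $\sigma$ is regular. A witness for $\exists x\,\sigma$, or a walk witnessing $\sigma^*$, lies in a finite convex forest together with the given tuple. Its existence there is an MSO property whose rank is bounded independently of $N$. By the extension property, $\exists x\,\sigma$ and $\sigma^*$ are regular.

It remains to show that jumps are regular, since then the same argument covers $\sigma^\infty$. Let $\sigma^*$ depend only on $k$-types. A node $u$ escapes to $c$ iff one of the following holds.

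- We have $\sigma^*(u,v)$ for a node $v$ of colour $c$ in a tree containing none of $u,\vec z$. By composition, this depends only on $c$ and the $k$-type of $(u,\vec z)$.
- There are a node $t$ of the hull of $(u,\vec z)$ and a $k$-type $\theta$ of paths with marked ends that satisfy two conditions. First, attaching a path of type $\theta$ at $t$ makes its other end $\sigma^*$-reachable from $u$. Second, there are arbitrarily long coloured paths of type $\theta$ from the colour of $t$ to $c$.

The first of these two conditions depends only on $\theta$ and on the $k$-type of the hull with $t$ marked. By (P1), coloured paths with at least $N$ edges give sketches with two pins. So (P3) applies to the second condition, which therefore depends only on the $k''$-traces of the two colours, for some $k''$ independent of $N$.

Hence, for each $c$, escaping to $c$ depends only on the $k'$-type of $(u,\vec z)$, where $k'$ is independent of $N$ and $c$. The same holds for being entered from $c$. So jumps are regular. ∎

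### 4.3 Cutting Paths

Let $U$ be a copy of $U_N$ and let $P$ be a path in it. We write $U-P$ for the copy obtained by deleting the edges of $P$. A node *touches* $P$ if its tree in $U-P$ contains an inner node of $P$. A tuple *avoids* $P$ if none of its entries touches $P$. We use three observations.

- **(O1)** If a tuple avoids $P$, then it avoids every subpath $P'$ with at least one edge, and it has the same hull in $U-P$ and $U-P'$.
- **(O2)** A node touches at most one of any set of edge-disjoint subpaths of $P$.
- **(O3)** If $\vec a$ avoids $P$, then any finite set of nodes can be made to avoid $P$ by an automorphism of $U-P$ that fixes $\vec a$. It suffices to swap the trees of the inner nodes with unused trees.

**Definition 7 (Cutting word).** A word $w$ of length at least 2 *cuts* a query $\varphi$ if there is $k$ with the following property. For all $N>2k$, all $k$-central directed paths $P$ labelled $w$ in a copy $U$ of $U_N$, and all $\vec a$ that avoid $P$,
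$$U\models\varphi(\vec a)\quad\text{iff}\quad U-P\models\varphi(\vec a).$$

By (O1), a word that has a factor cutting $\varphi$ also cuts $\varphi$.

**Lemma 5.** Let $S$ be a strongly connected set of states, and let $\varphi$ have depth less than $\mathrm{cr}(S)$, where subqueries with at most one free variable count as depth 0. Then the label of some path of $\alpha$ inside $S$ cuts $\varphi$.

*Proof.* We use induction on $\varphi$, for all $S$ at once. Since $S$ is strongly connected and contains a cycle, any finitely many paths inside $S$ occur one after the other on a single closed path inside $S$.

Every word of length 2 cuts every atom. It also cuts every query with at most one free variable, since the hull of one node has no edges. For Boolean combinations, join the paths obtained for the subqueries.

For $\exists x\,\psi$, take a path whose label has two disjoint factors that cut $\psi$. By (O2), a witness in $U$ avoids one of the two corresponding subpaths, say $P'$. So it is a witness in $U-P'$, and by (O1) the query holds in $U-P$. Conversely, by (O3) a witness in $U-P$ can be chosen to avoid $P$. It is then a witness in $U$.

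Now let $\varphi$ be the star of $\sigma(u,v,\vec z)$, and write $\tau=\sigma^\infty$. For each $s\in S$, the set $S\setminus\{s\}$ has a strongly connected subset of cycle rank at least $\mathrm{cr}(S)-1$. By induction there is a path $\pi_s$ inside $S\setminus\{s\}$ whose label cuts $\sigma$. Let $\pi$ be a closed path inside $S$ that contains all the $\pi_s$, and let $w_0$ be its label. We show that a power of $w_0$ cuts $\varphi$.

Below, every path that we call *labelled* by a power of $w_0$ is directed and $k_1$-central, for a sufficiently large $k_1$ independent of $N$. We omit the parameters from $\sigma$ and $\tau$.

**Claim A.** *Let $P$ be labelled by a power of $w_0$, and let $(x,y,\vec z)$ avoid $P$. If $\tau(x,y)$ holds in $U-P$, then it holds in $U$.*

By (O3), we may assume that all nodes of the witnessing sequence avoid $P$. Its $\sigma$-steps then hold in $U$, because $w_0$ cuts $\sigma$. The same argument transfers $\sigma^*$ between any two nodes that avoid $P$.

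For the jumps, let $u$ avoid $P$ and escape to $c$ in $U-P$. The reachable nodes of colour $c$ that avoid $P$ still form an unbounded set. Indeed, a reachable node that touches $P$ lies in a tree without $u,\vec z$, and then by invariance all such trees contain reachable nodes of its colour. The nodes of this set are reachable in $U$ too. The set is unbounded in $U$, since a ball of $U$ is covered by finitely many balls of $U-P$. So $u$ escapes to $c$ in $U$. Being entered is symmetric, and Claim A follows.

By Lemma 4, choose $k$ such that $\sigma^*$ depends only on $k$-types. Let $K_0$ be the number of $k$-types with two marks, and let $K=2K_0+3$.

**Claim B.** *Suppose that a $\sigma$-walk from $x$ to $y$ stays in one tree without parameters, and that the path between $x$ and $y$ contains a path $P$ labelled $w_0^K$. Then $\tau(x',y')$ holds whenever $x',y'$ have the colours of $x,y$ and lie in two different trees without parameters.*

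Concatenate the paths between consecutive nodes of the $\sigma$-walk. This gives a sequence $\omega$ of edge traversals that covers $P$. In an unused tree, take a path $\Omega$ with the same colours, letters and directions as $\omega$. The positions that correspond to the nodes of the $\sigma$-walk are its *checkpoints*. By invariance, they form a $\sigma$-walk between the ends of $\Omega$. A *peak* is an inner node of $\Omega$ to which both of its edges point. There are three cases.

*Case 1: a single step traverses a subpath of $P$ that corresponds to some $\pi_s$.* Delete the copy of this subpath from $\Omega$. This step remains valid because the label of $\pi_s$ cuts $\sigma$. The other steps keep their hulls. The ends of $\Omega$ are now in different trees and are still related by $\sigma^*$. The claim follows by invariance.

*Case 2: $\Omega$ has more than $K_0$ peaks.* Then there are two peaks such that the prefixes of $\Omega$ ending in them have the same $k$-type. In particular, they have the same $k$-trace. Give both the coordinatewise maximum of their colours. This preserves their traces. It also preserves the homomorphism to $H_N$, because a peak has only incoming edges.

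We can now repeat the part between the two peaks any number of times. This changes neither the $k$-type of the path nor the colours of its ends. So $\sigma^*$ relates nodes of these two colours at arbitrarily large distances, and (P2) gives the claim.

*Case 3: neither of the above.* Then $\omega$ consists of at most $2K_0+2$ pieces, each traversed entirely forwards or entirely backwards. In a forest such a piece is a path, so it meets $P$ in a subpath. If one of the $K$ copies of $w_0$ in $P$ is not contained in a single piece, then the subpath covering its first edge ends at one of its inner nodes. This happens for at most $2K_0+2$ copies. So some piece traverses a whole copy.

The path $\pi$ assigns a state to every node of this copy. Since Case 1 fails, the piece has a checkpoint inside each $\pi_s$. Take any of these checkpoints, let $s$ be its state, and take a second one inside $\pi_s$. The two have different states. Let $w$ be the label of the directed path between them. By rigidity, some power $w^L$ labels no path of $\alpha$.

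For $j>L$, the directed path labelled $w^j$ with central $k$-traces is therefore a sketch with two pins. Its chains have at most $(L+1)|w|$ ports. There are only finitely many factors $w$ of $w_0$, so we may assume $k_1\ge k+(L+1)|w|$. By Lemma 3, this sketch has a colouring that gives its ends the colours of the two checkpoints.

Substitute it for the part of $\Omega$ between the checkpoints. Each of the $j$ copies of $w$ has the same $k$-type as the original part, so its ends are related by $\sigma^*$. Hence so are the ends of the whole path. Since $j$ is arbitrary, (P2) again applies. This proves Claim B.

Let $w_1=w_0^{K+4}$.

**Claim C.** *Let $P$ be labelled $w_1$, and let $(x,y,\vec z)$ avoid $P$. If $\sigma^*(x,y)$ holds in $U$, then $\tau(x,y)$ holds in $U-P$.*

Write $P=P_L\,Z\,P_R$ and $Z=Z_L\,Z_M\,Z_R$, where $Z_M$ is labelled $w_0^K$ and each of $P_L,Z_L,Z_R,P_R$ is labelled $w_0$. Split the $\sigma$-walk at the nodes that avoid $Z$. Each piece has the form $u,t_1,\dots,t_m,v$, where $u,v$ avoid $Z$ and all $t_i$ touch $Z$. By (O1), it suffices to prove $\tau(u,v)$ in $U-Z$ for each piece. For $m=0$ this holds because $w_0$ cuts $\sigma$.

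For $m\ge1$, choose a subpath $C$ as follows. If $t_1$ and $t_m$ both avoid $Z_L$, let $C=Z_L$. Otherwise, if both avoid $Z_R$, let $C=Z_R$. In these cases the path between $t_1$ and $t_m$ has no edge of $C$. In the remaining case one of them touches $Z_L$ and the other touches $Z_R$. We then let $C=Z_M$, which lies between them.

In all cases $u,t_1,t_m,v,\vec z$ avoid $C$. So $\sigma(u,t_1)$ and $\sigma(t_m,v)$ hold in $U-C$.

Let $U'=U-P_L-P_R$. All $t_i$ and all parameters avoid $P_L$ and $P_R$. So $t_1,\dots,t_m$ is a $\sigma$-walk in $U'$, and there it stays in one tree without parameters. It follows that $\tau(t_1,t_m)$ holds in $U'-C$. For $C=Z_M$ this is Claim B. Otherwise it holds because deleting $C$ does not change the hull of $(t_1,t_m,\vec z)$.

Applying Claim A twice restores $P_L$ and $P_R$, so $\tau(t_1,t_m)$ holds in $U-C$. Hence $\tau(u,v)$ holds in $U-C$, and by (O1) in $U-Z$. This proves Claim C.

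We extend Claim C to jumps. Let $P'$ be labelled $w_1^2$, let $(t,\vec z)$ avoid $P'$, and let $t$ escape to $c$ in $U$. Let $f$ have colour $c$ and lie in a tree of $U$ that contains none of $t,\vec z,P'$. By (O2), the reachable nodes of colour $c$ that avoid a suitable half $P''$ of $P'$ form an unbounded set. Claim C and (P2) give $\tau(t,f)$ in $U-P''$, and (O1) gives it in $U-P'$. Symmetrically, if $t$ is entered from $c$, then $\tau(f,t)$ holds in $U-P'$.

Finally, we show that $w_1^4$ cuts $\varphi$. Let $P$ be labelled $w_1^4$ and let $(x,y,\vec z)$ avoid $P$. One direction is Claim A. For the other, let $\tau(x,y)$ hold in $U$. If $\sigma^*(x,y)$ holds, apply Claim C and (O1).

Otherwise we can absorb the $\sigma$-steps into the adjacent jumps. This gives nodes $x=t_0,\dots,t_m=y$ and colours $c_1,\dots,c_m$ such that $t_{i-1}$ escapes to $c_i$ and $t_i$ is entered from $c_i$. Choose nodes $f_i$ of colour $c_i$ in unused trees, and put $f_0=x$ and $f_{m+1}=y$. Each $t_i$ avoids some half $P_i$ of $P$. By what we have just shown, $\tau(f_i,t_i)$ and $\tau(t_i,f_{i+1})$ hold in $U-P_i$. So $\tau(f_i,f_{i+1})$ holds in $U-P_i$, and by (O1) in $U-P$. By transitivity, $\tau(x,y)$ holds in $U-P$. ∎

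*Proof of Theorem 2.* Suppose that $\varphi(x,y)$ defines the path query on finite graphs and has depth less than $\mathrm{cr}(\alpha)$. Apply Lemma 5 to a strongly connected component of maximal cycle rank. As $\alpha$ is trim, the cutting word extends to an accepted word $w$, which also cuts $\varphi$.

Let $k$ be as in Definition 7, and let $N>2k+|w|$. Then $U_N$ has a $k$-central directed path $P$ labelled $w$: give its $i$-th node the constant colour $k+i$. Let $a$ and $b$ be its ends.

Let the first-order formula $\chi(x,y)$ say that a directed walk with an accepted label and fewer than $N$ edges leads from $x$ to $y$. By (P1), $\varphi$ and $\chi$ agree on every $M_{D,p}$. By Lemma 2 they also agree on $U_N$, since a disagreement would be a first-order sentence and would hold eventually. So they agree on the isomorphic copy $U_N-P$ as well.

Now $\chi(a,b)$ holds in $U_N$ and fails in $U_N-P$, where $a$ and $b$ lie in different trees. As $(a,b)$ avoids $P$, this contradicts the fact that $w$ cuts $\varphi$. ∎

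In particular, star height over finite graphs remains unbounded when regular expressions are extended with converse, intersection and complement of binary relations.

## 5 Lower Bounds for Rewritings

All our lower bounds use the TBox
$$\mathcal T_{\mathrm{bin}}=\{\top\sqsubseteq\exists\mathit{ch}_0.\top,\ \ \top\sqsubseteq\exists\mathit{ch}_1.\top\}.$$
Let $\mathcal A$ be a finite $\Sigma$-graph, where $\Sigma$ contains neither $\mathit{ch}_0$ nor $\mathit{ch}_1$. Attach an infinite binary tree to each individual. The result is a model that maps homomorphically into every model, so it gives the certain answers. Its elements are the pairs $(a,w)$ with $w\in\{0,1\}^*$. We use $w$ to store the state of an automaton.

**Lemma 6.** Let $\alpha$ be trim and rigid, and let $\nu$ be a partial map from $\{0,1\}^*$ onto its states. Suppose that there are positive queries with the following meaning in these models, for individuals $x,y$:

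- $\theta_r(x,u,y,v)$ says that $u=(x,w)$ and $v=(y,w')$ with $(\nu(w),r,\nu(w'))\in\delta$;
- $\mathit{init}(x,u)$ and $\mathit{fin}(x,u)$ say that $u=(x,w)$ with $\nu(w)$ initial and final, respectively.

Then every rewriting under $\mathcal T_{\mathrm{bin}}$ of
$$q(x,y)=\exists u'\exists v'\Big(\mathit{init}(x,u')\wedge\Big[u,v.\ \exists x'\exists y'\bigvee_{r\in\Sigma}\big(r(x',y')\wedge\theta_r(x',u,y',v)\big)\Big]^*(u',v')\wedge\mathit{fin}(y,v')\Big)$$
has depth at least $\mathrm{cr}(\alpha)$, even if subqueries with at most one free variable count as depth 0.

*Proof.* Edges over $\Sigma$ join only individuals. So the steps of the star are exactly the moves of $\alpha$ along the edges of $\mathcal A$. On $\Sigma$-graphs, the certain answers to $q$ are therefore the answers to the path query of $\alpha$. Apply Theorem 2. ∎

The transition graphs below are symmetric and have no loops. The cycle rank of such a graph is its tree-depth minus one. It is at least the treewidth, and it is $\lfloor\log_2m\rfloor$ for a path on $m$ nodes [20, 26].

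**Theorem 3.** There are positive queries with the following lower bounds under $\mathcal T_{\mathrm{bin}}$. The depth bounds hold for all rewritings in navigational GQL, including those with negation.

- **(a)** For infinitely many $n$, a 2RPQ of size $O(n\log n)$ with one star needs depth $\Omega(n)$. Every rewriting of it that is a union of CN2RPQs, written with regular expressions, has size $2^{\Omega(n)}$.
- **(b)** For every $n\ge1$, a query of size $O(n)$ with one star and no parameters needs depth at least $2^n$.
- **(c)** For every $h\ge1$, a query of depth $O(h)$ and size $2^{O(h)}$ needs depth at least $\mathrm{tow}(h,1)$.

*Proof.* (a) Take a connected graph of bounded degree with $n$ nodes and treewidth $\Omega(n)$, such as an expander [19]. Turn each edge into two opposite transitions, each with its own letter. Make one state $s_0$ initial and final. The automaton is trim and rigid and has cycle rank $\Omega(n)$.

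Give the states distinct addresses $w_s$ of length $\lceil\log_2 n\rceil$ over $\mathit{ch}_0,\mathit{ch}_1$, and let $w_s^-$ be the inverse path. The query of Lemma 6 is equivalent to the 2RPQ
$$w_{s_0}\cdot\Big(\bigcup_{(s,r,s')\in\delta}w_s^-\cdot r\cdot w_{s'}\Big)^*\cdot w_{s_0}^- .$$

For the size bound, consider a rewriting of size $m$ as in the statement. Each of its atoms is a regular expression over edge symbols and unary tests. Every regular expression of size at most $m$ is equivalent to one of star height $O(\log m)$ [20]. Unary tests count as depth 0 in Lemma 6, so $\log m=\Omega(n)$.

(b) Take the counter automaton on $\{0,\dots,2^n-1\}^2$, with $(0,0)$ initial and final. Its transition graph is a grid of treewidth $2^n$. Let $\nu$ read a word of length $2n$ as two binary numbers.

The query $\theta_r$ quantifies existentially over the nodes of the two branches and reads their bits from the atoms $\mathit{ch}_0$ and $\mathit{ch}_1$. One counter stays the same. An increment of the other is described by three conditions: the lowest bit flips; each further bit flips iff the previous one changes from 1 to 0; and the highest bit does not change from 1 to 0. A decrement is the converse.

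These are $O(n)$ conditions on at most four bits each, and each can be written as a disjunction over the allowed bit values. So $\theta_r$ is positive and has depth 0 and size $O(n)$. The same holds for $\mathit{init}$ and $\mathit{fin}$.

(c) Let $t_j=\mathrm{tow}(j,1)$. Take the counter automaton on $\{0,\dots,t_{h+1}-1\}$, with 0 initial and final. Its cycle rank is $t_h$. We encode its states as nested sets, following [13, 31].

A position of a binary word has *level* $j$ if it carries a 1 and is immediately preceded by exactly $j$ zeros. The *children* of a position $i$ of level $j+1$ are the earlier positions of level $j$ that are not separated from $i$ by another position of level $j+1$. Positions of level 0 have no children. The *value* of a position that has a level is $\sum_e2^e$, where $e$ ranges over the set of values of its children.

The possible values at level $j$ are exactly $0,\dots,t_j-1$. To encode a value at level $j+1$, concatenate level-$j$ codes of its exponents and append $0^{j+1}1$. Let $\nu(w)$ be the value of the last position of $w$ if that position has level $h+1$.

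We define comparison and successor of values in first-order logic over a pair of words. At level 0 both are trivial. At level $j+1$, they reduce to level $j$ as follows, where we identify a position with the set of values of its children.

- The value of $i$ is at most that of $i'$ iff every element of $i\setminus i'$ is at most some element of $i'\setminus i$.
- The value of $i'$ is that of $i$ plus one iff $i'$ has a least element $e$ with three properties. First, $e\notin i$. Second, $i$ and $i'$ agree above $e$. Third, $e$ and each element of $i$ below $e$ is either zero or the successor of an element of $i$.

A position has value zero iff it has no children. Each level uses a constant number of quantifiers and recursive calls, together with tests for levels of size $O(h)$. So the formulas for level $h+1$ have size $2^{O(h)}$ and quantifier depth $O(h)$. Each variable ranges over the positions of one fixed word, and the order only compares positions of the same word.

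It remains to turn these formulas into positive queries. Let $\mathit{ch}=\mathit{ch}_0\vee\mathit{ch}_1$. If $u=(x,w)$, then the positions of $w$ are the nodes after $x$ on the branch from $x$ to $u$. Their order, their letters and the negations of these relations are all positive queries of depth at most 1. So are the relations "$u$ lies below $x$" and "$z$ is a position of this branch".

Bring the formulas into negation normal form. Existential quantifiers translate directly. A universal quantifier over the positions of $w$, applied to $\psi(z)$, becomes
$$[z',z.\ \mathit{ch}(z',z)\wedge\psi(z)]^*(x,u).$$
This is correct because the branch is the only $\mathit{ch}$-walk from $x$ to $u$. We obtain $\theta_r$, $\mathit{init}$ and $\mathit{fin}$ of depth $O(h)$ and size $2^{O(h)}$, and Lemma 6 applies. ∎

Part (b) matches Theorem 1 up to a constant factor in the exponent, and part (c) matches it up to a constant factor in the height of the tower. Their data use only four and two role names, respectively.

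The depth bounds are also bounds on size. They remain so if a rewriting may share subqueries through non-recursive views, because stars that are nested after unfolding the views come from distinct places in the text.

## 6 Conclusion

Positive navigational GQL is closed under rewriting with $\textit{DL-Lite}_{PG}$ ontologies, so restrictions on joins are not needed for rewritings to exist. However, no fragment of bounded depth contains rewritings of all one-star 2RPQs, and for arbitrary positive queries the necessary depth is non-elementary. Negation and correlated subqueries in the target language do not change this.

The proofs locate the cause of the growth in depth: a repetition cannot carry a finite state. If it could, Kleene's construction would disappear from Lemma 1, and rewriting would preserve depth. This supports adding automata or named states to the pattern language. Another way around the lower bounds is to give up purity and add auxiliary nodes to the data.

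Our proofs do not cover path variables or the shortest, trail and simple modes, and it is open how much nesting these features can save. It is also open whether the least depth of an arbitrary regular path query in navigational GQL with negation is computable.

## References

[1] J. Arpási, B. Bednarczyk, M. Ortiz. A Horn extension of DL-Lite with NL data complexity. arXiv:2605.13367, 2026.

[2] M. Bienvenu, D. Calvanese, M. Ortiz, M. Šimkus. Nested regular path queries in description logics. KR 2014.

[3] M. Bienvenu, M. Ortiz, M. Šimkus. Regular path queries in lightweight description logics: complexity and algorithms. *J. Artif. Intell. Res.* 53, 2015.

[4] J. Bourgain, A. Gamburd. Uniform expansion bounds for Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$. *Ann. of Math.* 167, 2008.

[5] P. Bourhis, M. Krötzsch, S. Rudolph. Reasonable highly expressive query languages. IJCAI 2015.

[6] D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Tractable reasoning and efficient query answering in description logics: the DL-Lite family. *J. Autom. Reason.* 39, 2007.

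[7] D. Carral, C. Gruson, Q. Manière. A general sufficient condition for rewriting Horn-ALCHI atomic queries into GQL. arXiv:2608.04945, 2026.

[8] C. David, N. Francis, V. Marsault. Run-based semantics for RPQs. arXiv:2211.13313, 2022.

[9] F. Dejean, M. P. Schützenberger. On a question of Eggan. *Inf. Control* 9, 1966.

[10] L. C. Eggan. Transition graphs and the star-height of regular events. *Michigan Math. J.* 10, 1963.

[11] A. Ehrenfeucht, P. Zeiger. Complexity measures for regular expressions. *J. Comput. Syst. Sci.* 12, 1976.

[12] Expressiveness limits of GQL path patterns. arXiv:2612.28399, 2026.

[13] M. Frick, M. Grohe. The complexity of first-order and monadic second-order logic revisited. *Ann. Pure Appl. Logic* 130, 2004.

[14] H. Gaifman. On local and non-local properties. Logic Colloquium '81, 1982.

[15] A. Gheerbrant, L. Libkin, L. Peterfreund, A. Rogova. GQL and SQL/PGQ: theoretical models and expressive power. *PVLDB* 18(6), 2025.

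[16] G. Gottlob, S. Kikot, R. Kontchakov, V. Podolskii, T. Schwentick, M. Zakharyaschev. The price of query rewriting in ontology-based data access. *Artif. Intell.* 213, 2014.

[17] E. Grädel, G. McColm. Hierarchies in transitive closure logic, stratified Datalog and infinitary logic. *Ann. Pure Appl. Logic* 77, 1996.

[18] M. Grohe. Arity hierarchies. *Ann. Pure Appl. Logic* 82, 1996.

[19] M. Grohe, D. Marx. On tree width, bramble size, and expansion. *J. Combin. Theory B* 99, 2009.

[20] H. Gruber, M. Holzer. Finite automata, digraph connectivity, and regular expression size. ICALP 2008.

[21] B. Löhnert, N. Augsten, C. Okulmus, M. Ortiz. Rewriting ontology-mediated property graph queries into GQL. CIKM 2026. arXiv:2608.20092.

[22] B. Löhnert, N. Augsten, C. Okulmus, M. Ortiz. Towards practicable algorithms for rewriting graph queries beyond DL-Lite. ESWC 2025.

[23] J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Logic* 126, 2004.

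[24] G. A. Margulis. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica* 2, 1982.

[25] R. McNaughton. The loop complexity of pure-group events. *Inf. Control* 11, 1967.

[26] J. Nešetřil, P. Ossona de Mendez. *Sparsity.* Springer, 2012.

[27] OpenAI. Generalized star height at most three. Preprint, github.com/openai/math, 2026.

[28] A. Potthoff. *Logische Klassifizierung regulärer Baumsprachen.* PhD thesis, Universität Kiel, 1994.

[29] J. L. Reutter, M. Romero, M. Y. Vardi. Regular queries on graph databases. *Theory Comput. Syst.* 61, 2017.

[30] S. Shelah. The monadic theory of order. *Ann. of Math.* 102, 1975.

[31] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic.* PhD thesis, MIT, 1974.

[32] J. W. Thatcher, J. B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Math. Systems Theory* 2, 1968.
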